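# Characterization of functions with low quantics tensor train ranks on generic grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the quantics tensor train (QTT) ranks of an arbitrary function $f\in L^2(\mathbb R)$, at any $L^2$-accuracy, for all grid steps outside a prescribed small fraction. Up to constant factors in rank and accuracy (the first depends on this fraction), each rank equals the separation rank of $f(x+y)$ after removal of an exceptional set. Up to a further logarithmic factor, it is the number of space cells and frequency cells needed to cover $f$. As a consequence, a function on $[0,1]$ of positive Sobolev smoothness has QTT approximations of polylogarithmic size for a set of interval lengths of positive measure if and only if it is approximated by polylogarithmically many exponentials cut off to intervals.

## 1. Introduction

This paper describes the functions that can be compressed in the *quantics tensor train* (QTT) format when the grid is not tuned to the function. In this format [1, 2], a vector of length $2^d$ is indexed by binary digits, the most significant first, and written as

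$$V(i_1,\dots,i_d)=G_1(i_1)G_2(i_2)\cdots G_d(i_d),\tag{1}$$

where $G_k(i_k)$ is an $r_{k-1}\times r_k$ matrix and $r_0=r_d=1$. The numbers $r_k$ are the *QTT-ranks*, and the number of parameters is $2\sum r_{k-1}r_k$.

We identify $V$ with the step function that takes these values on $2^d$ equal cells of $[0,\lambda)$ and vanishes elsewhere. We call it a *QTT of depth $d$ on $[0,\lambda)$*. All errors are measured in $L^2(\mathbb R)$. The ranks are governed by the unfolding matrices, whose rows are indexed by $i_1,\dots,i_k$.

**Theorem 1** ([3]). *The $k$-th unfolding of (1) has rank at most $r_k$. Conversely, suppose that for each $k$ the $k$-th unfolding of a tensor is within $\varepsilon$ of rank $r_k$ in the Frobenius norm. Then the tensor is within $\varepsilon\sqrt{d-1}$ of a tensor (1).*

Many sufficient conditions for low ranks are known. Khoromskij [2] treated exponentials and trigonometric functions, and Grasedyck [4] polynomials. Oseledets [5, Theorem 8] found their common source: if $f(x+y)$ has separation rank $r$, then all QTT-ranks of $f$ are at most $r$. Kazeev and Schwab [6] obtained polylogarithmic ranks for elliptic problems with corner singularities. Lindsey [7] proved a bound of order $\sqrt\Omega$ for functions of bandwidth $\Omega$, and explained low ranks of functions with sharp features by multiscale interpolation. For smooth functions, the decay of the singular values of the unfoldings at fine levels is computed in [8].

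Much less is known about necessary conditions. Ali and Nouy [9] showed that QTT approximability implies no Besov smoothness unless the depth is restricted. The obstacle is that any choice of matrices in (1) is allowed, so very irregular functions have low ranks. For example, the Rudin–Shapiro sequence has ranks 2.

We show that this obstacle is tied to special lengths $\lambda$. After a small set of lengths is discarded, the sufficient conditions become necessary. The following holds for every $f\in L^2(\mathbb R)$.

- The theorem of Oseledets has a converse, once an exceptional set of $x$ is allowed in $f(x+y)$. Outside a fraction $\eta$ of grid steps, the two estimates differ by a factor $700/\eta$ in rank and $24$ in accuracy (Theorem 2).
- Up to a further factor logarithmic in the accuracy, the rank at step $h$ is the least number of space cells of length about $h$ and frequency cells of length about $1/h$ that cover $f$ (Theorem 3). For Schatten norms with $0<p<2$ the logarithm disappears (Theorem 4).
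- Suppose that $f$ lives on $[0,1]$ and has QTT approximations with $P$ parameters for a fixed positive fraction of lengths. Then it is approximated by $P$ exponentials cut off to intervals, up to polylogarithmic factors in their number and in the error (Theorem 6).

The comparison between typical and arbitrary grids extends to axis-parallel grids in several variables (Theorem 7).

Several ideas are borrowed. The weights of Section 2.3 are a regularized form of Lewis weights [10], related to ridge leverage scores [11]. They are combined with the fourth moment argument used for Khintchine inequalities. Theorem 4 is an analogue of the noncommutative Khintchine inequalities of Lust-Piquard and Pisier [12] and Pisier and Ricard [13], with a single random step in place of independent signs. The filter in Section 2.4 is a variant of Prony's annihilating filter.

## 2. Ranks of unfoldings of an arbitrary function

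### 2.1. Unfoldings and separation rank

Functions are complex-valued, $\|\cdot\|$ is the $L^2$-norm, and $\hat f(\xi)=\int f(x)e^{-2\pi i\xi x}dx$. The letters $C,c$ denote positive absolute constants unless stated otherwise.

As in [9], the *unfolding* of $f$ with step $h$ and origin $a$ is the kernel

$$(A_{h,a}f)(j,y)=f(a+jh+y),\qquad j\in\mathbb Z,\quad 0\le y<h .$$

Its Hilbert–Schmidt norm is $\|f\|$. If $f$ is a QTT on $[0,\lambda)$ and $h=\lambda2^{-k}$, then $A_{h,0}f$ has the same rank as the $k$-th unfolding matrix. For $k\ge d$ its rank is at most 1.

Let $\tau_{h,a}(r)$ be the Hilbert–Schmidt distance from $A_{h,a}f$ to the kernels of rank at most $r$. Let $r_\varepsilon(f;h,a)$ be the least $r$ with $\tau_{h,a}(r)\le\varepsilon$. The distance is continuous in $(h,a)$ and periodic in $a$, so the sets of steps considered below are measurable.

Fix a scale $H>0$. We consider steps $h\in[H/2,H]$. A *fraction $\eta$ of steps*, where $0<\eta\le1$, means a subset of this interval of measure at least $\eta H/2$. Write $f_t$ for the window $y\mapsto f(t+y)$, an element of $L^2(0,H)$.

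**Definition 1.** The function $f$ is *$(K,\varepsilon)$-separable* if there are a set $T\subset\mathbb R$ of measure at most $KH$ and a subspace $V\subset L^2(0,H)$ of dimension at most $K$ such that

$$\frac1H\int_{\mathbb R\setminus T}\operatorname{dist}^2(f_t,V)\,dt\le\varepsilon^2 .$$

The least such integer $K$ is denoted by $s_\varepsilon(f,H)$.

Thus $s_\varepsilon$ is the $\varepsilon$-separation rank of $f(x+y)$, $0\le y<H$, when a set of $x$ may be removed at unit cost per length $H$. Every $f$ is $(0,\|f\|)$-separable. The sum of a $(K,\varepsilon)$-separable and a $(K',\varepsilon')$-separable function is $(K+K',\varepsilon+\varepsilon')$-separable.

A unitary dilation reduces everything to $H=1$, and all derivations in this section use that normalization. The origin of the grid hardly matters.

**Lemma 1.** *Let $A_{h,a}g$ have rank at most $r$, where $1/2\le h\le1$. For every $a'$, the rank of $A_{h,a'}g$ is at most $2r$, and the windows $g_{a'+jh}$, $j\in\mathbb Z$, span a space of dimension at most $3r$.*

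*Proof.* The grid $a+h\mathbb Z$ cuts an interval of length $h$ starting at $a'+jh$ into at most two parts, and an interval of length 1 into at most three. The positions of the cuts inside the interval do not depend on $j$. As $j$ varies, the restriction of $g$ to each part stays in a space of dimension $r$. ∎

### 2.2. The upper estimate

Let $f$ be $(K,\varepsilon)$-separable with $K\ge1$; the case $K=0$ is trivial. Fix $h$ and choose $a'$ uniformly in $[0,h)$.

The mean number of points $a'+jh$ in $T$ is at most $2K$. The mean of the sum of $\operatorname{dist}^2(f_{a'+jh},V)$ over the other points is at most $2\varepsilon^2$. For some $a'$ these two quantities are at most $4K$ and $4\varepsilon^2$.

Keep the rows of $A_{h,a'}f$ that start in $T$. Replace every other row by the projection of its window onto $V$, restricted to $[0,h)$. This gives rank at most $5K$ and error at most $2\varepsilon$. By Lemma 1, for every origin $a$,

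$$r_{2\varepsilon}(f;h,a)\le10K .\tag{2}$$

### 2.3. The lower estimate

Suppose now that for each $h$ in a fraction $\eta$ of steps there is an origin with $r_\varepsilon(f;h,a)\le r$. We may assume $r\ge1$, since otherwise $\|f\|\le\varepsilon$. We will construct $T$ and $V$.

The windows may have very different sizes, so we first normalize them. Put $\theta=\eta\varepsilon^2/r$. We look for a weight $w:\mathbb R\to(0,1]$ satisfying

$$G=\int w(t)\,f_tf_t^*\,dt,\qquad w(t)=\frac1{1+f_t^*(\theta+G)^{-1}f_t}.\tag{3}$$

Here $G$ is a positive trace class operator on $L^2(0,1)$.

The map that sends $w$ to the right side of the second equation preserves order, because inversion reverses order and is applied twice. Its iterates starting from $w=1$ therefore decrease. They stay above $(1+\|f_t\|^2/\theta)^{-1}$. By dominated convergence the corresponding operators converge in the trace norm, so the limit solves (3).

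Set $x_t=w(t)^{1/2}(\theta+G)^{-1/2}f_t$. Then

$$\|x_t\|^2=1-w(t)\le1,\qquad \int x_tx_t^*\,dt=G(\theta+G)^{-1}\le I .$$

Taking traces gives two expressions for one finite number:

$$D=\int(1-w(t))\,dt=\operatorname{tr}\,G(\theta+G)^{-1}.\tag{4}$$

The first will bound the measure of $T$, and the second the dimension of $V$.

To estimate $D$, consider the correlation $\varphi(z)=\int|x_t^*x_{t+z}|^2dt$. It satisfies

$$\varphi(0)\le D,\qquad \int\varphi(z)\,dz=\operatorname{tr}\big(G(\theta+G)^{-1}\big)^2\le D .$$

The substitution $z=nh$ gives

$$\int_{1/2}^1\sum_{n\ne0}\varphi(nh)\,dh=\int\varphi(z)\sum_{|z|\le n\le2|z|}\frac1n\,dz\le2D .$$

Our set of steps has measure at least $\eta/2$. Hence it contains a step $h$ with $\sum_{n\ne0}\varphi(nh)\le4D/\eta$. This is the only place where genericity is used. Fix this $h$.

Let $X_a$ be the kernel with rows $x_{a+jh}$, $j\in\mathbb Z$. Denote Schatten norms by $\|\cdot\|_{S_p}$, and let $\mathbb E$ be the mean over $a\in[0,h)$. Then

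$$\mathbb E\|X_a\|_{S_2}^2=\frac Dh\ge D,\qquad \mathbb E\|X_a\|_{S_4}^4=\frac1h\sum_{n\in\mathbb Z}\varphi(nh)\le\frac{10D}\eta .\tag{5}$$

By hypothesis there is $g$ with $\|f-g\|\le\varepsilon$ whose unfolding with step $h$ has rank at most $r$ for some origin. Let $Y_a$ have rows $w(t)^{1/2}(\theta+G)^{-1/2}g_t$, where $t=a+jh$. By Lemma 1 its rank is at most $3r$ for every $a$. Each point lies in at most two windows, so $\|X_a-Y_a\|_{S_2}^2\le2\varepsilon^2/\theta$.

Apply the Cauchy–Schwarz inequality to the first $3r$ singular values of $X_a$, and the Eckart–Young theorem to the rest:

$$\|X_a\|_{S_2}^2\le\sqrt{3r}\,\|X_a\|_{S_4}^2+2\varepsilon^2/\theta .$$

Averaging and using (5), we get

$$D\le\sqrt{30rD/\eta}+2r/\eta\le D/2+17r/\eta .$$

Therefore $D\le34r/\eta$ and $\theta D\le34\varepsilon^2$.

Now let $T=\{t:w(t)<1/2\}$. Let $V$ be spanned by the eigenvectors of $G$ with eigenvalues $\mu>\theta$. By (4), both $|T|$ and $\dim V$ are at most $2D$. Moreover,

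$$\int_{\mathbb R\setminus T}\operatorname{dist}^2(f_t,V)\,dt\le2\sum_{\mu\le\theta}\mu\le4\theta\sum_\mu\frac\mu{\theta+\mu}=4\theta D\le(12\varepsilon)^2 .$$

Together with (2), this proves the first main result.

**Theorem 2.** *Let $f\in L^2(\mathbb R)$ and $H,\varepsilon>0$.*

1. *For every $h\in[H/2,H]$ and every $a$, we have $r_{2\varepsilon}(f;h,a)\le10\,s_\varepsilon(f,H)$.*
2. *If $\min_a r_\varepsilon(f;h,a)\le r$ for a fraction $\eta$ of steps, then $s_{12\varepsilon}(f,H)\le70r/\eta$.*

*In particular, under the hypothesis of part 2, $r_{24\varepsilon}(f;h,a)\le700r/\eta$ for all $h\in[H/2,H]$ and all $a$.*

The last statement says that special grids can be much better than typical ones, but never much worse.

### 2.4. Space cells and frequency cells

We next describe the separable functions. At scale $H$, the *space cells* are the intervals $[jH,(j+1)H)$ and the *frequency cells* are the intervals $[j/H,(j+1)/H)$, $j\in\mathbb Z$.

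**Definition 2.** The *cover number* $N_\varepsilon(f,H)$ is the least $K$ for which $f=u+v+e$, where $u$ vanishes outside $K$ space cells, $\hat v$ vanishes outside $K$ frequency cells, $\|v\|\le5\|f\|$ and $\|e\|\le\varepsilon$.

The bound on $\|v\|$ only excludes large cancellation between $u$ and $v$.

Let $\chi_\xi(y)=e^{2\pi i\xi y}$ and $\omega_n=(2\pi)^n/n!\le C2^{-n}$. Interpolate $\chi_\xi(y)$ as a function of $\xi$ at $n$ fixed nodes of a frequency cell. The standard remainder formula gives the following fact.

$(*)$ For all $\xi$ in the cell, $\chi_\xi$ is within $\omega_n$, uniformly on $[0,1]$, of a linear combination of $n$ fixed exponentials.

**Lemma 2.** *A function $u$ that lives on $K$ space cells is $(2K,0)$-separable. A function $v$ whose spectrum lies in $K$ frequency cells is $(nK,\omega_n\|v\|)$-separable for every $n\ge0$, with $T$ empty.*

*Proof.* The windows $u_t$ vanish outside a set of measure $2K$. For any orthogonal projection $Q$, Plancherel's theorem gives

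$$\int\|(I-Q)v_t\|^2dt=\int|\hat v(\xi)|^2\,\|(I-Q)\chi_\xi\|^2d\xi .$$

Take for $Q$ the projection onto the $nK$ exponentials given by $(*)$. ∎

The converse is less direct.

**Lemma 3.** *Let $g$ be $(K,\delta)$-separable, let $K,q\ge1$ be integers, and put $\delta'=\delta+2^{-q}\|g\|$. Then $g=u+v+e$, where $u$ lives on at most $CqK$ space cells, $\hat v$ lives on at most $CqK$ frequency cells, and*

$$\|e\|\le4\delta',\qquad\|v\|\le\|g\|+2q\delta' .$$

*Proof.* The set $T$ may be scattered, so we first replace it by a union of cells. Let $E$ be the union of the cells $[j,j+1)$ with $|T\cap[j-1,j+1)|>1/8$. There are at most $16K$ of them.

Choose $z_1,\dots,z_q$ independently and uniformly in $[0,1/2]$. Let $V'\subset L^2(0,1/2)$ be spanned by the functions $\phi(z_i+\cdot)$, $\phi\in V$. Then $\dim V'\le qK$. For every $i$, the distance from the half window $g_t|_{[0,1/2]}$ to $V'$ is at most $\operatorname{dist}(g_{t-z_i},V)$.

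For $t\notin E$, each point $t-z_i$ falls in $T$ with probability at most $1/4$. Use the first $i$ for which it does not, and use the bound $\|g_t\|$ if there is none. The expected integral over $t\notin E$ of the squared bound is at most

$$\sum_{i=1}^q4^{1-i}\delta^2+4^{-q}\|g\|^2\le\beta^2,\qquad\beta=\sqrt2\,\delta+2^{-q}\|g\| .$$

Fix shifts for which the integral is at most $\beta^2$. Let $Q$ be the orthogonal projection onto $V'$.

Next we build a filter from $Q$. Let $U$ send a function to the family of its half windows, an element of $L^2(\mathbb R;L^2(0,1/2))$. Then $2U^*U=I$. The operator $B=2U^*QU$ is a convolution whose kernel is supported in $[-1/2,1/2]$. Its symbol is $b(\xi)=2\|Q\chi_\xi\|^2$, with the norm taken in $L^2(0,1/2)$. Directly from this formula,

$$0\le b\le1,\qquad|b'|\le2\pi,\qquad\int b(\xi)\,d\xi=2\dim V'\le2qK .$$

Let $J$ be the union of the frequency cells on which $b$ exceeds $1/2$ somewhere. On such a cell, $b\ge1/4$ on an interval of length $1/(8\pi)$. So $J$ consists of at most $64\pi qK$ cells.

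In the identity $(I-B)g=2U^*(I-Q)Ug$, separate the windows with $t\in E$ from the others. This gives $(I-B)g=u_0+e_0$, where $u_0$ lives on $E+[0,1/2]$ and $\|e_0\|\le\sqrt2\,\beta$. With $R=I+B+\dots+B^{q-1}$ we obtain

$$g=Ru_0+(B^qg+Re_0).$$

The function $u=Ru_0$ lives on $E+[-q,q]$, hence on at most $48qK$ cells. Let $v$ be the part of $B^qg+Re_0$ with spectrum in $J$, and let $e$ be the rest. Outside $J$ we have $b\le1/2$. Therefore

$$\|e\|\le2^{-q}\|g\|+2\|e_0\|\le4\delta',\qquad\|v\|\le\|g\|+q\|e_0\|\le\|g\|+2q\delta' .\qquad∎$$

Now let $\|f\|=1$, $0<\varepsilon<1$ and $L=\log_2(2/\varepsilon)$. Apply Lemma 2 with $5\omega_n\le\varepsilon$. Apply Lemma 3 with $q=\lceil\log_2(1/\varepsilon)\rceil$, for which $q\varepsilon\le1$. The results are

$$s_{2\varepsilon}\le CL\,N_\varepsilon,\qquad N_{8\varepsilon}\le CL\,s_\varepsilon .$$

Combining them with Theorem 2, and noting that $N_\varepsilon=0$ for $\varepsilon\ge1$, we arrive at the second main result.

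**Theorem 3.** *Let $\|f\|=1$, $0<\varepsilon<1$ and $L=\log_2(2/\varepsilon)$.*

1. *For every $h\in[H/2,H]$ and every $a$, we have $r_{4\varepsilon}(f;h,a)\le CL\,N_\varepsilon(f,H)$.*
2. *If $\min_a r_\varepsilon(f;h,a)\le r$ for a fraction $\eta$ of steps, then $N_{96\varepsilon}(f,H)\le CLr/\eta$.*

### 2.5. Schatten norms of unfoldings

When the singular values decay algebraically, the logarithms can be removed. Fix $0<p<2$ and put $\gamma=1/p-1/2$. Define

$$|f|_{p,H}=\inf_{f=u+v}\Big(\sum_{\text{space cells }I}\|u\|_{L^2(I)}^p+\sum_{\text{frequency cells }J}\|\hat v\|_{L^2(J)}^p\Big)^{1/p}.$$

**Theorem 4.** *Let $f\in L^2(\mathbb R)$ and $0<p<2$.*

1. *For every $h\in[H/2,H]$ and every $a$, we have $\|A_{h,a}f\|_{S_p}\le C_p|f|_{p,H}$.*
2. *If $\inf_a\|A_{h,a}f\|_{S_p}\le\Gamma$ for a fraction $\eta$ of steps, then $|f|_{p,H}\le C_p\eta^{-\gamma}\Gamma$.*

*Proof.* The sign $\lesssim$ hides constants depending on $p$. For a nonincreasing sequence $\psi(K)\ge0$ put

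$$[\psi]=\Big(\sum_{K\ge0}(K+1)^{-p/2}\psi(K)^p\Big)^{1/p}.$$

We use three properties. The first is Stechkin's characterization of $\ell^p$ (see [14]), and the others follow by summing over blocks.

- (a) If $\psi(K)$ is the $\ell^2$-norm of a sequence with its $K$ largest terms removed, then $[\psi]$ is comparable with the $\ell^p$-norm of the sequence.
- (b) If $\psi(MK)\le\psi_1(K)$ for an integer $M\ge1$ and all $K$, then $[\psi]\lesssim M^\gamma[\psi_1]$.
- (c) For a fixed integer $M\ge2$, $[\psi]$ is comparable with $\psi(0)+\|(M^{\gamma i}\psi(M^i))_{i\ge0}\|_{\ell^p}$.

Let $\sigma_f(K)$ be the infimum of the $\delta$ for which $f$ is $(K,\delta)$-separable. Theorem 2 gives $\tau_{h,a}(10K)\le2\sigma_f(K)$. Hence $\|A_{h,a}f\|_{S_p}\lesssim[\sigma_f]$.

Under the hypothesis of part 2, let $\psi(K)^p$ be twice the mean of $\min_a\tau_{h,a}(K)^p$ over the given steps. Then $[\psi]\lesssim\Gamma$ by (a). For each $K$, we have $\min_a\tau_{h,a}(K)\le\psi(K)$ on at least half of these steps. Theorem 2 gives $\sigma_f(\lceil140/\eta\rceil K)\le12\psi(K)$, so $[\sigma_f]\lesssim\eta^{-\gamma}\Gamma$.

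It remains to show that $[\sigma_f]$ and $|f|_{p,1}$ are comparable.

*The bound $[\sigma_f]\lesssim|f|_{p,1}$.* Let $f=u+v$, so that $\sigma_f(3K)\le\sigma_u(2K)+\sigma_v(K)$. By Lemma 2, $\sigma_u(2K)$ is at most the norm of $u$ outside its $K$ heaviest cells.

Next, $\sigma_v(K)^2$ is at most the sum of all but the $K$ largest eigenvalues of

$$\int v_tv_t^*\,dt=\sum_JG_J,\qquad G_J=\int_J|\hat v(\xi)|^2\chi_\xi\chi_\xi^*\,d\xi .$$

By $(*)$, the $(n+1)$-st eigenvalue of $G_J$ is at most $\omega_n^2\|\hat v\|^2_{L^2(J)}$. Rotfel'd's inequality [15] states that $\operatorname{tr}(\sum G_J)^{p/2}\le\sum\operatorname{tr}G_J^{p/2}$ for positive operators. The right side is $\lesssim\sum_J\|\hat v\|_{L^2(J)}^p$. Now apply (a) and (b).

*The bound $|f|_{p,1}\lesssim[\sigma_f]$.* Take a large integer $q$ and put $M=q^3$. Starting from $e_0=f$, apply Lemma 3 to $e_i$ with $K=M^i$ and $\delta=\sigma_{e_i}(M^i)+2^{-q}\|e_i\|$. This gives $e_i=u_i+v_i+e_{i+1}$, where $u_i$ and $\hat v_i$ live on at most $CqM^i$ cells, and

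$$\|u_i\|+\|v_i\|\le Cq\|e_i\|,\qquad\|e_{i+1}\|\le4\sigma_{e_i}(M^i)+8\cdot2^{-q}\|e_i\| .$$

We have $e_i=f-\sum_{j<i}(u_j+v_j)$. Apply Lemma 2 to the $j$-th term with $n=q(i-j)$. The first separability parameters add up to at most $Cq^2M^{i-1}$, which is below $M^i/2$ for large $q$. Therefore

$$\sigma_{e_i}(M^i)\le\sigma_f(\lfloor M^i/2\rfloor)+Cq\sum_{j<i}2^{-q(i-j)}\|e_j\| .$$

Thus the numbers $y_i=M^{\gamma i}\|e_i\|$ satisfy

$$y_{i+1}\le4M^{\gamma(i+1)}\sigma_f(\lfloor M^i/2\rfloor)+\sum_{j\le i}\kappa_{i-j}\,y_j,\qquad\kappa_n=CqM^{\gamma(n+1)}2^{-q\max(n,1)} .$$

As $q\to\infty$, the norm of $\kappa$ in $\ell^{\min(p,1)}$ tends to zero. Fix $q=q(p)$ large. Young's inequality, applied to finite sections of $y$, absorbs the convolution term. With (b) and (c) we get $\|y\|_{\ell^p}\lesssim[\sigma_f]$.

If this is finite, the series $u=\sum u_i$ and $v=\sum v_i$ converge in $L^2$, and $f=u+v$. The sum $\sum_{j<i}u_j$ lives on at most $M^i$ cells. Hence the norm of $u$ outside its $M^i$ heaviest cells is

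$$\lesssim\sum_{j\ge i}\|e_j\|=M^{-\gamma i}\sum_{j\ge i}M^{-\gamma(j-i)}y_j .$$

The case $i=0$ of the same sum bounds $\|u\|$. Identical bounds hold for $\hat v$. Young's inequality with (a) and (c) gives $|f|_{p,1}\lesssim\|y\|_{\ell^p}$. ∎

## 3. Quantics TT-ranks on generic intervals

We now apply Section 2 to the format (1). Until Theorem 7, $f$ vanishes outside $[0,1]$ and $\|f\|=1$. We take $0<\varepsilon<1$, $0<\eta\le1$, $L=\log_2(2/\varepsilon)$ and $H_k=2^{1-k}$. As $\lambda$ runs over $[1,2]$, the step $\lambda2^{-k}$ runs over $[H_k/2,H_k]$.

**Theorem 5.**

1. *For every $\lambda\in[1,2]$ and every $d$, the step function of averages of $f$ over $2^d$ equal cells of $[0,\lambda)$ is within $2\varepsilon\sqrt{d-1}$ of a QTT with ranks $r_k\le10\,s_\varepsilon(f,H_k)$.*
2. *Fix $k$. For all $\lambda\in[1,2]$ outside a set of measure less than $\eta$, which may depend on $f$, $k$ and $\varepsilon$, every QTT of depth at least $k$ on $[0,\lambda)$ that is within $\varepsilon$ of $f$ satisfies*
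$$r_k\ge\frac\eta{70}\,s_{12\varepsilon}(f,H_k)\ge\frac{c\,\eta}L\,N_{96\varepsilon}(f,H_k).$$

*Proof.* Averaging over the finest cells is an orthogonal projection acting on the column variable of each unfolding. It increases neither ranks nor errors, so part 1 follows from Theorems 1 and 2. Part 2 is the contrapositive of Theorem 2, part 2, combined with $N_{8\varepsilon}\le CLs_\varepsilon$. ∎

A *truncated exponential* is a function $\alpha\,e^{2\pi i\xi x}\mathbf 1_I(x)$, where $\alpha\in\mathbb C$, $\xi\in\mathbb R$ and $I$ is a bounded interval. All its unfoldings have rank at most 3, because the rows inside $I$ are proportional and at most two rows are cut. The next theorem shows that on generic intervals these functions account for all QTT compression.

**Theorem 6.** *Suppose that for every $\lambda$ in a subset of $[1,2]$ of measure $\eta$, some QTT on $[0,\lambda)$ of depth at most $d$ with at most $P$ parameters is within $\varepsilon$ of $f$. Put $\Lambda=d+\log_2(2/(\varepsilon\eta))$. Then $f$ is within $C\Lambda\varepsilon$ of a sum of at most*

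$$C\eta^{-2}\Lambda^3(P+\Lambda)$$

*truncated exponentials.*

*Proof.* We cover $f$ at each scale and take differences between consecutive scales. Put $d'=d+\lceil2\log_2(1/\varepsilon)\rceil+1$.

A QTT with minimal ranks has $r_k\le2r_{k-1}$, so $\sum r_k^2\le P+1$. Hence the numbers $r_k(\lambda)=r_\varepsilon(f;\lambda2^{-k},0)$ satisfy

$$\sum_{k=0}^{d'}r_k(\lambda)^2\le P+1+d'$$

on the given set. Let $\rho_k^2$ be twice the mean of $r_k(\lambda)^2$ over this set. Then $r_k(\lambda)\le\rho_k$ on at least half of it. For $0<k<d'$, Theorem 3 gives a decomposition

$$f=u_k+v_k+e_k,\qquad\|v_k\|\le5,\quad\|e_k\|\le C\varepsilon,$$

with $K_k\le CL\rho_k/\eta$ cells of each kind at scale $H_k$.

For $k=0$ take $u_0=f$, $v_0=e_0=0$ and $K_0=1$. For $k=d'$ take $u_{d'}=0$ and $K_{d'}=2$, and let $v_{d'}$ be the part of $f$ with spectrum in $|\xi|\le\Xi=1/H_{d'}$.

To bound $e_{d'}$, take any one of the given approximants $g$. It is a step function with step $h\ge2^{-d}$. So $|\hat g(\xi)|\le|m(h\xi)|/(\pi|\xi|)$, where $m$ has period 1 and $\int_0^1|m|^2=\|g\|^2/h$. Since $\Xi\ge2^d\varepsilon^{-2}$, it follows that

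$$\int_{|\xi|>\Xi}|\hat g|^2\le\frac{C\|g\|^2}{h\Xi}\le C\varepsilon^2 .$$

Thus $\|e_{d'}\|\le C\varepsilon$ as well.

Now $f=e_{d'}+\sum_{k<d'}w_k$, where

$$w_k=v_{k+1}-v_k=(u_k-u_{k+1})+(e_k-e_{k+1}).$$

Put $K=K_k+2K_{k+1}$. The first expression shows that $\|w_k\|\le10$ and that the spectrum of $w_k$ lies in $K$ frequency cells of scale $H_k$. The second shows that the norm of $w_k$ outside some $K$ space cells of the same scale is at most $C\varepsilon$. Discard this outer part.

Rescale to $H_k=1$. On each remaining space cell, Fourier inversion and $(*)$ approximate $w_k$ by $nK$ exponentials, with uniform error

$$\omega_n\|\hat w_k\|_{L^1}\le10\,\omega_n\sqrt K .$$

The $L^2$-error on all these cells is at most $10\,\omega_nK$. Since $\log(K+1)\le C\Lambda$, it is below $\varepsilon$ for some $n\le C\Lambda$.

The total error is at most $Cd'\varepsilon$. The number of terms is at most

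$$C\Lambda\sum_kK_k^2\le C\Lambda L^2\eta^{-2}(P+\Lambda).\qquad∎$$

The following consequence identifies the functions for which the format has polylogarithmic cost. Here *polylogarithmic* means bounded by $C\log^\beta(2/\varepsilon)$ for all $0<\varepsilon<1$, with constants $C,\beta$ independent of $\varepsilon$.

**Corollary 1.** *Suppose in addition that $f$ belongs to the Sobolev space $H^s(\mathbb R)$ for some $s>0$. The following are equivalent.*

1. *There is a set of $\lambda\in[1,2]$ of positive measure on which $f$ has $\varepsilon$-accurate QTT approximations on $[0,\lambda)$ with a polylogarithmic number of parameters, uniformly in $\lambda$.*
2. *The function $f$ has such approximations for every $\lambda\in[1,2]$, uniformly in $\lambda$.*
3. *The function $f$ has $\varepsilon$-accurate approximations by sums of a polylogarithmic number of truncated exponentials.*

*Proof.* Clearly 2 implies 1. The depth of a QTT does not exceed its number of parameters, so Theorem 6 shows that 1 implies 3.

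Assume 3, and let $g$ be an $\varepsilon$-accurate sum of $n$ terms. Let $\Pi$ be the averaging over $2^d$ cells of $[0,\lambda)$. Since $f\in H^s$, a depth $d=O(\log(2/\varepsilon))$ gives $\|f-\Pi f\|\le\varepsilon$. Then $\|f-\Pi g\|\le2\varepsilon$. By Theorem 1, $\Pi g$ is a QTT with ranks at most $3n$, hence with at most $18dn^2$ parameters. ∎

Lower bounds for specific functions are now easy to obtain.

**Corollary 2.** *Let $|f|\le\kappa$ and $|\hat f|\le\kappa\,\Omega^{-1/2}$, where $\Omega\ge1$. For all $\lambda\in[1,2]$ outside a set of measure $\eta$, every QTT on $[0,\lambda)$ within $1/192$ of $f$ has a rank at least $c\,\eta\sqrt\Omega/\kappa^2$.*

*Proof.* Choose $k$ with $\Omega^{-1/2}/2<H_k\le\Omega^{-1/2}$. Every space cell carries at most $2\kappa^2\Omega^{-1/2}$ of $\|f\|^2$, and so does every frequency cell.

Let $f=u+v+e$ be a cover with $K$ cells and $\|e\|\le1/2$. Then $\|v\|\le5$ and $\|u\|\le7$. Taking the inner product with $f$ gives

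$$1/2\le12\,(2K\kappa^2\Omega^{-1/2})^{1/2}.$$

So $N_{1/2}(f,H_k)\ge c\sqrt\Omega/\kappa^2$, and Theorem 3 applies. ∎

By van der Corput's lemma, this covers $e^{2\pi i\Omega\phi(x)}$ on $[0,1]$ for every smooth real phase with $\phi''\ge1$. The lower bound has the same order as Lindsey's upper bound for bandwidth $\Omega$.

The corollary also shows that exceptional lengths cannot be avoided. Take the Rudin–Shapiro step function on $[0,1)$, with values $(-1)^{i_1i_2+\dots+i_{d-1}i_d}$. For $\lambda=1$ its ranks are at most 2. It satisfies $|\hat f|\le\sqrt2\cdot2^{-d/2}$ by [16]. So outside a set of lengths of measure $\eta$ it needs a rank of at least $c\,\eta\,2^{d/2}$, even at a fixed accuracy.

Finally, consider $f\in L^2(\mathbb R^m)$. For vectors $h$ and $a$, the unfolding has entries

$$f(a_1+j_1h_1+y_1,\dots,a_m+j_mh_m+y_m),$$

with rows $j\in\mathbb Z^m$ and columns $y\in\prod_i[0,h_i)$. All unfoldings of a QTT with interleaved digits have this form. Define $r_\varepsilon(f;h,a)$ as before.

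**Theorem 7.** *Suppose that $\min_ar_\varepsilon(f;h,a)\le r$ on a subset of $\prod_i[H_i/2,H_i]$ of relative measure $\eta$. Then for all $h$ in this box and all $a$,*

$$r_{24^m\varepsilon}(f;h,a)\le C_m\,\eta^{-m}r .$$

*Proof.* We first extend the last statement of Theorem 2 to functions $f(x;\alpha,\beta)$, where $\alpha$ is an additional row index and $\beta$ is an additional column index. The window becomes a Hilbert–Schmidt kernel $F_t$ with rows $\alpha$ and columns $(y,\beta)$. Lemma 1 holds with the same proof, the span of the windows being replaced by the rank of the stacked kernel.

In Definition 1, replace $T$ by orthogonal projections $P_t$ on the row space with $\int\operatorname{rank}P_t\,dt\le K$. Replace $V$ by a projection $Q$ of rank at most $K$ on the column space. The squared error becomes $\int\|(I-P_t)F_t(I-Q)\|_{S_2}^2dt$. Section 2.2 is unchanged, with $F_t$ approximated by $P_tF_t+(I-P_t)F_tQ$.

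In Section 2.3, solve

$$G=\int F_t^*W_tF_t\,dt,\qquad W_t=\big(I+F_t(\theta+G)^{-1}F_t^*\big)^{-1}$$

by the same monotone iteration. Put $x_t=W_t^{1/2}F_t(\theta+G)^{-1/2}$. Then $x_tx_t^*=I-W_t$ and $\int x_t^*x_t\,dt=G(\theta+G)^{-1}$, so $D=\int\operatorname{tr}(I-W_t)\,dt$. With $\varphi(z)=\int\|x_tx_{t+z}^*\|_{S_2}^2dt$, the estimates (5) and the bound on $D$ hold as before.

Take for $P_t$ the spectral projection of $W_t$ for $[0,1/2)$. Then

$$\operatorname{rank}P_t\le2\operatorname{tr}(I-W_t),\qquad I-P_t\le2W_t,$$

which gives the same constants as before.

Now move the origin to 0, at the cost of a factor $2^m$ in rank. By Fubini's theorem, for a fraction $\eta/2$ of the vectors $(h_2,\dots,h_m)$, a fraction $\eta/2$ of the steps $h_1$ is good. For each such vector, apply the extended statement with $\alpha=(j_2,\dots,j_m)$ and $\beta=(y_2,\dots,y_m)$. It makes every $h_1$ good, at the cost of a factor $24$ in accuracy and $1400/\eta$ in rank.

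Repeat this for $h_2,\dots,h_m$, halving the fraction each time. Then move the origin to $a$. ∎

## 4. Conclusion

For a function of one variable and for all but a small fraction of grid steps, we have obtained matching upper and lower estimates of its QTT-ranks in $L^2$. The separation rank of $f(x+y)$, corrected by an exceptional set, determines the ranks up to constants. Concentration in space or in frequency determines them up to a logarithm. On generic intervals, the format gains at most polylogarithmic factors over sums of truncated exponentials, and any larger gain requires a grid matched to the function.

We do not know whether the factor $L$ in Theorem 3 is optimal. In several variables we have only compared different grids with each other, and a description of the ranks by space and frequency cells remains open there.
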